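\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\RR{{\mathbb R}}\def\ZZ{{\mathbb Z}}\def\CC{{\mathbb C}}
\def\QQ{{\mathbb Q}}\def\FF{{\mathbb F}}
\numberwithin{equation}{section}

\begin{document}
\title{Dictionary-free reconstruction of sparse wavelet-like signals
from partial Fourier measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a Prony theorem for quantized tensor trains. Almost every signal of
length $N$ and rank $\rho$ is reconstructed exactly, by linear algebra, from
$O(\rho^2\log N)$ Fourier measurements on one explicit set. The number of
measurements equals the number of degrees of freedom and cannot be lowered by
one. A set of size $O(\rho^3\log^2N)$ serves all such signals. It follows that
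sparse wavelet packet and framelet signals, in any dimension, are reconstructed
in time polynomial in the sparsity and the number of levels, without knowledge
of the dictionary. We also obtain exact reconstruction in polynomial time for
compactly supported cone-adapted shearlets built from non-spline scaling
functions.
\end{abstract}

\section{Introduction}

Wavelet packets, framelets, curvelets and shearlets represent oscillations and
edges with far fewer terms than a wavelet basis may need
(\cite{cw,rs,cd,kkl}). This paper is about the exact recovery of a signal $f$
that is sparse in such a system from finitely many values of
$$\hat f(\xi)=\int_{\RR^n}f(x)e^{-ix\cdot\xi}\,dx .$$

Prony's method solves this problem for splines and for sums of translates of
one function \cite{pw}. Zhang and Dragotti \cite{zd} applied it level by level
to one-dimensional wavelet expansions. Chen, Cheng and Sun \cite{ccs} treated
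multiwavelets with any dilation matrix, using a number of measurements
proportional to the sum of the prescribed sparsities at all levels. They closed
with the problem of exact reconstruction for wavelet packets, framelets,
curvelets and shearlets. Their method needs few wavelet coefficients at each
level, whereas a single Walsh function of level $J$ can have $2^{J-1}$ nonzero
Haar coefficients. For a fixed countable dictionary of compactly supported
atoms, a determinant argument shows that $2s$ generic frequencies determine
every $s$-sparse signal, but it offers no procedure other than a search through
the supports. For shearlets, approximate recovery of cartoon-like images is
proved in \cite{kl}, and obstacles to compressed sensing guarantees are
described in \cite{afg}.

We replace sparsity by a quantity that refers to no dictionary: the largest
dimension of the span of the polyphase components of the signal, over all
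subsampling levels. We call it the multiscale rank. It is the rank of the
quantized tensor train format \cite{ose,kho}, whose relation to filter banks is
known \cite{wtt}. Tensor trains can be interpolated from selected entries
\cite{cross}, or from function values when the variables of the different
factors can be chosen independently \cite{sse}. In a Fourier measurement these
variables are $z,z^2,z^4,\ldots$, so that one of them determines all the
others. The discrete Fourier transform preserves low rank approximately, after
bit reversal \cite{csw}, but not exactly \cite{sav}. Compressed sensing in this
format is studied in \cite{shao} under an additional sparse low-order
interaction model. We know of no earlier theorem on exact recovery in time
polynomial in $\rho$ and $\log N$ from Fourier measurements under a rank
assumption alone.

Our main result, Theorem \ref{main}, is such a theorem for every dimension,
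dilation matrix and stable compactly supported scaling vector. In the dyadic
one-dimensional case with $J$ levels, the normalized frequencies are
$$\sqrt{p_t}+2\pi k2^{-j},\qquad 1\le t\le T,\quad 0\le k<2\rho,\quad
1\le j\le J,$$
where $p_t$ is the $t$-th prime. With $T=\rho$ they recover almost every signal
of rank $\rho$, and their number is exactly optimal (Theorem \ref{optimal}).
With $T=O(\rho^2J)$ they recover every such signal. The consequences for the
problem in \cite{ccs} are as follows.
\begin{itemize}
\item One set of $O(s^2J\log^{n-1}(2s))$ frequencies and one algorithm recover
all $s$-sparse wavelet packet and framelet signals. The finest scaling space is
known, but the filters and the packet tree need not be
(Corollary \ref{packets}).
\item In a prescribed dyadic wavelet packet basis, $s(J+1)$ frequencies suffice
for every support and almost all coefficients (Theorem \ref{basis}).
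\item All $s$-sparse expansions in separable, compactly supported, cone-adapted
shearlets are recovered from $O(s^6J^2)$ frequencies, if the underlying scaling
function has an algebraic mask and is not a spline (Theorem \ref{shearlet}).
\end{itemize}
For band-limited curvelets no bound polynomial in $s$ and $J$ is possible, for
a simple reason given at the end of Section \ref{shear.section}.

As in Prony's method, the data are exact and cost is counted in exact
arithmetic operations and comparisons. Polynomially many constants that depend
only on the sampling scheme are regarded as precomputed.

\section{Scaling spaces and multiscale rank}\label{rank.section}

Let $D$ be an expanding $n\times n$ integer matrix, $M=|\det D|$ and $B=D^T$.
Let $\Phi=(\phi_1,\ldots,\phi_r)^T$ be a compactly supported scaling vector
whose integer shifts form a Riesz sequence. Fix a set $E\ni0$ of
representatives of $\ZZ^n/D\ZZ^n$, and put $E_0=\{0\}$ and $E_{j+1}=E_j+D^jE$.
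Then $E_j$ represents $\ZZ^n/D^j\ZZ^n$. For $J\ge1$ and a finite window
$W\subset\ZZ^n$, we consider signals
\begin{equation}\label{signal}
f=\sum_{k\in E_J+D^JW}c(k)^TM^J\Phi(D^J\cdot-k),\qquad c(k)\in\CC^r .
\end{equation}
The symbol of $f$ is $P(\omega)=\sum_kc(k)e^{-ik\cdot\omega}$, and
$\hat f(B^J\omega)=P(\omega)^T\widehat\Phi(\omega)$. By the Riesz property,
each $\omega$ has a set $\Lambda(\omega)\subset\ZZ^n$ of $r$ points for which
$(\widehat\Phi(\omega+2\pi k))_{k\in\Lambda(\omega)}$ is invertible. Hence, as
in \cite{ccs}, $P(\omega)$ is obtained from the $r$ measurements
\begin{equation}\label{tosymbol}
\hat f(B^J(\omega+2\pi k)),\qquad k\in\Lambda(\omega).
\end{equation}

Let $C_j$ be the matrix with entries $c_l(e+D^jk)$, whose rows are indexed by
$(l,e)\in\{1,\ldots,r\}\times E_j$ and columns by $k\in\ZZ^n$. The
\emph{multiscale rank} of $f$ is $\max_{1\le j\le J}{\rm rank}\,C_j$.

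Denote by ${\mathcal P}_j$ the space of $\CC^r$-valued trigonometric
polynomials with spectrum in $E_j$. An identity
$P(\omega)=Q(\omega)R(B^j\omega)$, where the columns of $Q$ lie in
${\mathcal P}_j$ and $R$ is a vector of trigonometric polynomials, is the same
as a factorization of $C_j$ into the coefficient matrices of $Q$ and $R$. We
identify polynomials with their coefficient vectors.

For a subfield $K\subset\CC$, we say that $f$ has \emph{rank at most $\rho$
over $K$} if
\begin{equation}\label{overK}
P(\omega)=X_j(\omega)\,\Gamma_j\,Y_j(B^j\omega),\qquad 1\le j\le J,
\end{equation}
where $X_j$ has at most $\rho$ columns, all in ${\mathcal P}_j$, $Y_j$ is a
vector of at most $\rho$ trigonometric polynomials, and both have coefficients
in $K$. The constant matrices $\Gamma_j$ are arbitrary complex matrices. In
applications $K$ contains the filters, and $\Gamma_j$ carries the amplitudes.

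We recall the tensor train recursion \cite{ose} in this notation, for $P\ne0$.
Start with $Q_0=I_r$ and $R_0=P$. Suppose that
$P(\omega)=Q_j(\omega)R_j(B^j\omega)$ and that the columns of $Q_j$ are
linearly independent in ${\mathcal P}_j$. Write
$R_j(\omega)=\sum_{e\in E}e^{-ie\cdot\omega}R_{j,e}(B\omega)$, and form the
block row and the block column
$$\widetilde Q_j(\omega)=\big(e^{-ie\cdot B^j\omega}Q_j(\omega)\big)_{e\in E},
\qquad \widetilde R_j=(R_{j,e})_{e\in E}.$$
Then
\begin{equation}\label{split}
P(\omega)=\widetilde Q_j(\omega)\widetilde R_j(B^{j+1}\omega).
\end{equation}
The columns of $\widetilde Q_j$ are independent in ${\mathcal P}_{j+1}$, since
different blocks have disjoint spectra. Let the columns of $G_{j+1}$ be any
basis of
$${\mathcal U}_j={\rm span}\{\widetilde R_j(\omega):\omega\in\RR^n\},$$
and define $Q_{j+1}$ and $R_{j+1}$ by $Q_{j+1}=\widetilde Q_jG_{j+1}$ and
$\widetilde R_j=G_{j+1}R_{j+1}$. The columns of $Q_{j+1}$ are independent, and
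so are the entries of $R_{j+1}$. Therefore
\begin{equation}\label{spaces}
\begin{array}{l}
\text{the columns of $Q_{j+1}$ are a basis of the column space of $C_{j+1}$,}\\
\text{the entries of $\widetilde R_j$ span the row space of $C_{j+1}$.}
\end{array}
\end{equation}
In particular $R_J(\omega)=\sum_{w\in W}g(w)e^{-iw\cdot\omega}$ for some
vectors $g(w)$. If $G_j(e)$, $e\in E$, are the blocks of $G_j$, then
\begin{equation}\label{cores}
c(e_0+De_1+\cdots+D^{J-1}e_{J-1}+D^Jw)=G_1(e_0)\cdots G_J(e_{J-1})g(w).
\end{equation}
To \emph{reconstruct} $f$ will mean to compute such \emph{cores}
$G_1,\ldots,G_J,g$.

If $f$ has multiscale rank at most $\rho$ and $\rho\ge\max(r,\#W)$, the cores
have at most $(MJ+1)\rho^2$ entries. Taking $X_j=Q_j$ and $Y_j=R_j$ shows that
$f$ has rank at most $\rho$ over the field generated by these entries.

\section{Reconstruction of signals with low multiscale rank}

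Take integers $\rho\ge\max(r,\#W)$ and $T\ge1$. Let
$$H=\Big\{k\in\ZZ_{\ge0}^n:\ \prod_{l=1}^n(k_l+1)\le M\rho\Big\},\qquad
{\mathcal A}=\bigcup_{j=1}^J2\pi B^{-j}H\pmod{2\pi\ZZ^n}.$$
Choose $\theta_1,\ldots,\theta_T\in\RR^n$ whose $nT$ coordinates are square
roots of distinct primes. These are algebraic and linearly independent over
$\QQ$. By the Lindemann--Weierstrass theorem \cite{baker}, the $nT$ numbers
$e^{-i\theta_{t,l}}$ are algebraically independent over $\QQ$. Fix
representatives of ${\mathcal A}$ and set
\begin{equation}\label{omega}
\Theta=\{\theta_1,\ldots,\theta_T\}+{\mathcal A},\qquad
\Omega=\{B^J(\omega+2\pi k):\ \omega\in\Theta,\ k\in\Lambda(\omega)\}.
\end{equation}
Then
\begin{equation}\label{count}
\#\Omega\le rTJ\,\#H\le rTJM\rho\,(1+\ln(M\rho))^{n-1}.
\end{equation}

\begin{theorem}\label{main}
Let $\tau\ge0$ be an integer and let $\Omega$ be the set in \eqref{omega} with
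$T=\rho+\tau$. One algorithm reconstructs, from the Fourier measurements on
$\Omega$, every signal \eqref{signal} that has rank at most $\rho$ over some
field of transcendence degree at most $\tau$ over $\QQ$. The field need not be
known, and the cost is polynomial in $J$, $T$, $M$ and $\#H$.

In particular, with $\tau=(MJ+1)\rho^2$, it reconstructs every signal
\eqref{signal} of multiscale rank at most $\rho$.
\end{theorem}

The factor $\widetilde R_j(B^{j+1}\omega)$ in \eqref{split} is constant on a
set of $M^{j+1}$ aliased frequencies. The key point is that the few aliases
indexed by $H$ suffice to cancel the other factor, whatever that factor is. Let
$\FF$ be the field of quotients of trigonometric polynomials, and let $\FF_j$
be the subfield of functions $h(B^j\omega)$, $h\in\FF$. The next lemma is a
multivariate form of Casorati's criterion. One-variable forms are used for rank
preservation in \cite{fs,gk}.

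\begin{lemma}\label{alias}
Let $Q$ be an $r\times q$ matrix of trigonometric polynomials, $q\le M\rho$,
whose columns are linearly independent over $\FF_j$. Then the block column
$${\mathcal C}_jQ(\omega)=\big(Q(\omega+2\pi B^{-j}k)\big)_{k\in H}$$
has rank $q$ over $\FF$. The hypothesis holds if the columns lie in
${\mathcal P}_j$ and are independent over $\CC$.
\end{lemma}

\begin{proof}
The maps $S^kh(\omega)=h(\omega+2\pi B^{-j}k)$, $k\in\ZZ^n$, form a finite
group of automorphisms of $\FF$. A trigonometric polynomial is invariant
exactly when its spectrum lies in $D^j\ZZ^n$. Every quotient can be given an
invariant denominator, by multiplying with the other images of its denominator.
So the fixed field is $\FF_j$.

Let $v_1,\ldots,v_r$ be the rows of $Q$. The space of $a\in\FF^q$ with
$(S^kv_l)a=0$ for all $k$ and $l$ is invariant under the group. If it is
nonzero, choose a nonzero $a$ in it with minimal support and with one entry
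equal to $1$. Each $S^ka-a$ has smaller support and therefore vanishes. Thus
$a\in\FF_j^q$ and $Qa=0$, a contradiction. Hence the rows $S^kv_l$ span
$\FF^q$. As the group is finite, we may restrict $k$ to $\ZZ^n_{\ge0}$.

Order the pairs $(k,l)$ first by the graded lexicographic order of $k$ and then
by $l$. Call $(k,l)$ a pivot if $S^kv_l$ is not in the $\FF$-span of the
earlier rows. There are exactly $q$ pivots. If $(k,l)$ is not a pivot and
$k'\ge0$, applying $S^{k'}$ to the dependence shows that $(k+k',l)$ is not a
pivot. So if $(k,l)$ is a pivot, all $(k',l)$ with $0\le k'\le k$ are pivots.
Their number is at most $q\le M\rho$, which means that $k\in H$.

For the last assertion, the monomial basis of ${\mathcal P}_j$ is independent
over $\FF_j$ by uniqueness of the polyphase decomposition, and a complex matrix
keeps its rank over any extension field.
\end{proof}

Call a family of points of $\RR^n$ \emph{generic over $K$} if the numbers
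$e^{-ix}$, with $x$ running through all their coordinates, are algebraically
independent over $K$. The count in (i) below is the usual one for correct test
sequences, cf. \cite{koiran}.

\begin{lemma}\label{generic}
(i) If $K$ has transcendence degree at most $\tau$, then some $T-\tau$ of the
points $\theta_t$ form a generic family over $K$.

(ii) If $Q$ in Lemma \ref{alias} has coefficients in $K$ and $\theta$ is
generic over $K$, then ${\mathcal C}_jQ(\theta)$ is injective.

(iii) Let $y$ be a complex linear combination of at most $\rho$ trigonometric
polynomials with coefficients in $K$. If $y(B^j\theta)=0$ for all $\theta$ in a
family of $\rho$ points generic over $K$, then $y=0$.
\end{lemma}

\begin{proof}
(i) Adjoin to $K$ the $n$ exponentials of $\theta_1$, then those of $\theta_2$,
and so on. The transcendence degree grows by at least $nT-\tau$ in total and by
at most $n$ at each step. So it grows by exactly $n$ in at least $T-\tau$
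steps. The points of those steps form a generic family.

(ii) Some maximal minor of ${\mathcal C}_jQ$ is a nonzero trigonometric
polynomial with coefficients algebraic over $K$. It cannot vanish at $\theta$.

(iii) We may assume that the given polynomials $y_1,\ldots,y_q$, $q\le\rho$,
are independent. Then $\det(y_l(B^j\omega_t))_{l,t\le q}$ is a nonzero
trigonometric polynomial in $(\omega_1,\ldots,\omega_q)$ with coefficients in
$K$. It does not vanish at $q$ points of the family.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{tosymbol}, $P$ is known on $\Theta$. We carry out the recursion of
Section \ref{rank.section} using only these values. Let $K$ be a field as in
the theorem. By Lemma \ref{generic}(i), fix $\rho$ indices $t$ whose points
form a generic family over $K$, and call them good. The algorithm does not need
to identify them.

Suppose that $G_1,\ldots,G_j$ are known, so that $\widetilde Q_j$ can be
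evaluated. By \eqref{split} and periodicity,
\begin{equation}\label{system}
\big(P(\theta_t+2\pi B^{-j-1}k)\big)_{k\in H}
={\mathcal C}_{j+1}\widetilde Q_j(\theta_t)\;\widetilde R_j(B^{j+1}\theta_t).
\end{equation}
For each $t$ for which the matrix in \eqref{system} is injective, we solve for
$\widetilde R_j(B^{j+1}\theta_t)$. We ignore the other $t$ at this step.

No good index is ignored. To see this, let $X$ be a maximal independent set of
columns of $X_j$, with $X=I_r$ if $j=0$. By \eqref{overK} and \eqref{spaces},
$Q_j$ is $X$ times an injective constant matrix. Hence $\widetilde Q_j$ is
$\widetilde X=(e^{-ie\cdot B^j\omega}X)_{e\in E}$ times an injective constant
matrix. Now $\widetilde X$ has at most $M\rho$ columns, they are independent in
${\mathcal P}_{j+1}$, and their coefficients lie in $K$. So Lemma
\ref{generic}(ii) applies.

The vectors obtained lie in ${\mathcal U}_j$, and they span it. Indeed, suppose
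that a row vector $a$ annihilates all of them. By \eqref{overK} and
\eqref{spaces}, $a\widetilde R_j$ is a combination of the entries of $Y_{j+1}$.
It vanishes at $B^{j+1}\theta_t$ for every good $t$, so it is zero by Lemma
\ref{generic}(iii). Thus $a$ annihilates ${\mathcal U}_j$. We can therefore
select the columns of $G_{j+1}$ among the computed vectors. If they all vanish
at the first step, the same argument gives $f=0$.

After the last step, $\widetilde R_{J-1}=G_JR_J$ gives $R_J(B^J\theta_t)$ for a
set of indices containing the good ones. Lemma \ref{generic}(iii), applied to
the monomials with exponents in $W$, shows that the resulting linear system for
$g$ has a unique solution.

An evaluation of $\widetilde Q_j$ takes at most $JM$ products of matrices of
size at most $\rho$. There are $JT$ systems \eqref{system}, each of size at
most $r\#H\times M\rho$. This gives the cost. The last assertion follows from
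the final paragraph of Section \ref{rank.section}.
\end{proof}

Next let $n=r=1$, $D=M$, $E=\{0,\ldots,M-1\}$ and $W=\{0,\ldots,\rho-1\}$, where
$\rho\le M^J$. The signals \eqref{signal} then correspond to all vectors of
length $N=\rho M^J$. Let ${\mathcal X}\subset\CC^N$ be the algebraic set of
vectors with multiscale rank at most $\rho$.

\begin{theorem}\label{optimal}
Let $T=\rho$ and $a=\lceil\log_M\rho\rceil$. Then ${\mathcal X}$ is irreducible
and
$$\#\Omega=\dim{\mathcal X}=\rho M^a+(J-a)(M-1)\rho^2 .$$
The algorithm of Theorem \ref{main} reconstructs all signals in ${\mathcal X}$
outside a proper algebraic subset. With fewer linear measurements, of any kind,
no signal is uniquely determined within ${\mathcal X}$.
\end{theorem}

\begin{proof}
Here $H=\{0,\ldots,M\rho-1\}$. Since $M^a<M\rho$, the set ${\mathcal A}$
contains all $M^a$ multiples of $2\pi M^{-a}$. Each level $j>a$ adds the
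$(M-1)\rho$ points $2\pi kM^{-j}$ with $k\in H$ not divisible by $M$. The
$\rho$ translates of ${\mathcal A}$ are disjoint, which gives $\#\Omega$.

Put $\rho_j=\min(\rho,M^j)$. Consider all cores with blocks $G_j(e)$ of size
$\rho_{j-1}\times\rho_j$ and with $g$ of size $\rho\times\rho$. Their image
under \eqref{cores} is ${\mathcal X}$, because smaller cores can be padded with
zeros. Hence ${\mathcal X}$ is irreducible.

We have $\rho_{j-1}\le\rho_j\le M\rho_{j-1}$. So on a nonempty Zariski open set
of cores, each $G_j$ is injective, each $G_j(0)$ is surjective, and $g$ is
invertible. For such cores the partial products $Q_j$ have independent columns,
by upward induction, and the $R_j$ have independent entries, by downward
induction. Thus ${\rm rank}\,C_j=\rho_j$. By uniqueness of rank factorizations,
the cores giving the same signal are parametrized by one change of basis in
$GL(\rho_j)$ for each $j$. This yields the known count \cite{hrs}
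$$\dim{\mathcal X}=\rho^2+\sum_{j=1}^J(M\rho_{j-1}\rho_j-\rho_j^2)
=\rho M^a+(J-a)(M-1)\rho^2 .$$

The proof of Theorem \ref{main} goes through whenever all matrices
${\mathcal C}_{j+1}\widetilde Q_j(\theta_t)$ are injective and each matrix
$(R_j(M^j\theta_t))_{t\le\rho}$ has rank $\rho_j$. These are Zariski open
conditions on the cores, unaffected by changes of basis. By Lemma \ref{generic}
with $K=\QQ$, they hold for rational cores in the open set above. So they hold
on a nonempty open set, whose image contains a nonempty open subset of
${\mathcal X}$ by Chevalley's theorem.

Finally, every component of the intersection of ${\mathcal X}$ with $m$ affine
hyperplanes has dimension at least $\dim{\mathcal X}-m$. If
$m<\dim{\mathcal X}$, the intersection has no isolated point.
\end{proof}

Some frequencies off the grid $2\pi\ZZ/N$ are necessary for the statement about
all signals in Theorem \ref{main}. The vector $c(k)=e^{2\pi ilk/N}$ has
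multiscale rank one, and its symbol vanishes at all grid points but one.

\section{Reconstruction of sparse wavelet packet and framelet signals}

Fix a finite set $\Xi\subset\ZZ^n$ containing $E$. A \emph{filter} is an
$r\times r$ matrix of trigonometric polynomials with spectrum in $\Xi$. A
\emph{cascade atom} is a function with symbol
\begin{equation}\label{atom}
A_0(\omega)A_1(B\omega)\cdots A_{J-1}(B^{J-1}\omega)\,v\,e^{-iw\cdot B^J\omega},
\end{equation}
where the $A_l$ are filters, $v$ is a coordinate vector of $\CC^r$ and
$w\in\ZZ^n$.

Up to normalization, this covers every function $\psi(D^j\cdot-k)$, $j\ge0$, in
which $\psi$ is obtained from $\Phi$ by $d\le J-j$ two-scale relations with
masks supported in $\Xi$. Indeed, we may use the refinement mask of $\Phi$, also
assumed to be supported in $\Xi$, to reach $d=J-j$. The first $d$ factors in
\eqref{atom} are then the transposed masks. Expanding
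$k=e_d+De_{d+1}+\cdots+D^{j-1}e_{J-1}+D^jw$ gives the remaining factors
$A_l(\omega)=e^{-ie_l\cdot\omega}I_r$. So scaling functions, multiwavelets,
framelets, wavelet packets and framelet packets with finite masks are cascade
atoms.

Let $\Upsilon_j$ be the set of $k\in\ZZ^n$ for which $E_j+D^jk$ meets
$\Xi+D\Xi+\cdots+D^{j-1}\Xi$. It lies in $\sum_{l=1}^jD^{-l}(\Xi-E)$, which is
bounded uniformly in $j$. Hence $\beta=\sup_j\#\Upsilon_j$ is finite. For $D=2$,
$E=\{0,1\}$ and $\Xi=\{0,\ldots,L-1\}$ we have $\beta\le L-1$.

\begin{corollary}\label{packets}
Let $\rho=\max(r\beta s,\#W)$, and let the signal \eqref{signal} be a
combination of $s$ cascade atoms with arbitrary complex amplitudes. The
algorithm of Theorem \ref{main} reconstructs it
\begin{itemize}
\item[(i)] with $\tau=0$, if all filters have algebraic coefficients;
\item[(ii)] with $\tau=sbr^2\#\Xi$, if each atom uses at most $b$ different
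filters besides the monomials $e^{-ie\cdot\omega}I_r$. These filters may have
arbitrary complex coefficients and may differ between atoms.
\end{itemize}
In both cases $\#\Omega\le Cs^2J\log^{n-1}(2s)$, where $C$ is independent of
$s$, $J$ and the filter coefficients, and the cost is polynomial in $s$ and $J$.
\end{corollary}

\begin{proof}
Let $K$ be generated by the filter coefficients. Its transcendence degree is at
most $\tau$. The product of the first $j$ factors in \eqref{atom} has the form
$\sum_{k\in\Upsilon_j}X_{j,k}(\omega)e^{-ik\cdot B^j\omega}$, where the $r$
columns of each $X_{j,k}$ lie in ${\mathcal P}_j$ and have coefficients in $K$.
The rest of \eqref{atom} is a vector of trigonometric polynomials in
$B^j\omega$ with coefficients in $K$. Concatenating these expressions for the
$s$ atoms gives \eqref{overK} with at most $r\beta s$ columns, and with the
amplitudes on the diagonal of $\Gamma_j$. Now apply Theorem \ref{main} and
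\eqref{count}.
\end{proof}

The atoms need not be independent or incoherent, and the sparse representation
need not be unique. For $r=1$, a sequence $c(k)=e^{ik\cdot\alpha}$ on
$E_J+D^JW$ has rank one over a field of transcendence degree at most $n$. So
the same bound covers mixtures of packets and sinusoids of arbitrary
frequencies.

When the basis is known, the count becomes linear in $s$. Let $r=1$. To each
word $v$ of length less than $J$ over the alphabet $E$, attach known filters
$a_{v,e}$, $e\in E$, with algebraic coefficients. Assume that they are
independent over $\FF_1$, as is the case when their modulation matrix is
nonsingular. Define
$$p_\emptyset=1,\qquad p_{ve}(\omega)=p_v(\omega)a_{v,e}(B^{|v|}\omega).$$
If we use a wavelet filter bank on a subtree containing the root and
$a_{v,e}(\omega)=e^{-ie\cdot\omega}$ elsewhere, then the $p_w$ with $|w|=J$ are
the symbols of the elements $\psi(D^j\cdot-k)$, $k\in E_j$, of the corresponding
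wavelet packet basis.

\begin{theorem}\label{basis}
Let $f$ have symbol $P=\sum_{w\in{\mathcal S}}x_wp_w$, where ${\mathcal S}$ is
an unknown set of at most $s$ words of length $J$ and all $x_w\ne0$. Let
$\Omega$ be given by \eqref{omega} with $\rho=s$ and $T=1$. Then ${\mathcal S}$
and $x$ are recovered from $\hat f|_\Omega$ at cost polynomial in $s$ and $J$,
unless $x$ lies in one of at most $sJ$ hyperplanes of $\CC^{\mathcal S}$. For
$n=1$ and $D=2$ we have $\#\Omega\le s(J+1)$. With $T=s$ there are no
exceptions.
\end{theorem}

\begin{proof}
The $p_v$ with $|v|=j$ are independent over $\FF_j$, by induction. Indeed, in a
relation
$$\sum_{|v|=j}p_v(\omega)\sum_ea_{v,e}(B^j\omega)h_{v,e}(B^{j+1}\omega)=0$$
the inner sums lie in $\FF_j$. So they vanish, and then all $h_{v,e}$ vanish.

Grouping by prefixes gives $P(\omega)=\sum_{|v|=j}p_v(\omega)P_v(B^j\omega)$.
Here $P_v=0$ unless $v$ is a prefix of a word in ${\mathcal S}$. For such a
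prefix, $P_v$ is a combination, with coefficients $x_w$, of at most $s$ products
belonging to the subtree at $v$. These products have algebraic coefficients and
are independent, by the first paragraph. Hence $P_v(B^j\theta_1)$ is a nonzero
linear form in $x$. Exclude the kernels of these at most $sJ$ forms.

We now search through prefixes, as in \cite{km}. Given the prefixes of length
$j$, Lemma \ref{generic}(ii) lets us solve for $P_{ve}(B^{j+1}\theta_1)$ at
their at most $Ms$ children. The nonzero values identify the prefixes of length
$j+1$. At length $J$ these values are the $x_w$. If $T=s$, keep a child when its
value is nonzero at some $\theta_t$; by Lemma \ref{generic}(iii) no prefix is
lost. For $n=1$ and $D=2$, the first level contributes at most $2s$ points to
${\mathcal A}$ and every later level at most $s$ new ones.
\end{proof}

\section{Reconstruction of sparse shearlet signals}\label{shear.section}

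Let $\phi\in L^2(\RR)$ be compactly supported with $\hat\phi(0)=1$ and
$\hat\phi(2\omega)=m(\omega)\hat\phi(\omega)$, where $m$ is a trigonometric
polynomial with algebraic coefficients. Assume that $\phi$ is not piecewise
polynomial. The Daubechies scaling functions other than the Haar function are
examples. Let $u,v$ denote univariate cascade atoms of the form \eqref{signal},
with $D=2$, $\Phi=\phi$ and algebraic filters. A \emph{horizontal} or
\emph{vertical sheared atom} is, respectively,
$$u(x_1+\sigma x_2)v(x_2)\quad\text{or}\quad u(x_2+\sigma x_1)v(x_1),\qquad
\sigma\in\Sigma:=2^{-J}\ZZ\cap[-1,1].$$
Their Fourier transforms are $\hat u(\xi_1)\hat v(\xi_2-\sigma\xi_1)$ and
$\hat u(\xi_2)\hat v(\xi_1-\sigma\xi_2)$.

Let $g_1,g_2$ be finite combinations of the functions $\phi(2^\kappa\cdot-l)$,
as are the separable generators in \cite{kkl}. For $j+\kappa\le J$,
$|k|\le2^{\lceil j/2\rceil}$ and $t\in2^{-\kappa}\ZZ^2$, the shearlet
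$$g_1(2^jx_1+k2^{\lfloor j/2\rfloor}x_2-t_1)\,g_2(2^{\lfloor j/2\rfloor}x_2-t_2)$$
is a combination of boundedly many horizontal atoms. A fixed $W$ accommodates
all such shearlets that meet a fixed bounded region. The shearlets of the other
cone are combinations of vertical atoms, and the coarse scale functions have
$\sigma=0$.

\begin{theorem}\label{shearlet}
For all $s,J\ge1$ there is a set $\Omega\subset\RR^2$ with
$\#\Omega\le Cs^6J^2$ such that every complex linear combination $f$ of $s$
sheared atoms is reconstructed from $\hat f|_\Omega$. Here $C$ depends only on
$\Xi$ and $W$. The cost is polynomial in $s$ and $J$, when an evaluation of
$\hat\phi$ or of the exponential function counts as one operation.
\end{theorem}

The output is the list of shears that occur, with the formula \eqref{skeleton}
below for the part of $f$ belonging to each. The main task is to separate these
parts without examining all the exponentially many shears. For this we need a
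version of Prony's method that stays exact when the matrix is only close to a
Vandermonde matrix.

\begin{lemma}\label{prony}
Let $s,N\ge1$ and $q=s^2+s$. There is $\varepsilon>0$ with the following
property. If a known matrix $Z$ satisfies $|Z_{l\nu}-\nu^l|\le\varepsilon$ for
$0\le l<q$ and $1\le\nu\le N$, then every $s$-sparse $x\in\CC^N$ is computed
exactly from $Zx$, at cost polynomial in $s$ and $\log N$, reading at most $s^2$
columns of $Z$.
\end{lemma}

\begin{proof}
All constants depend only on $s$ and $N$. For small $\varepsilon$, we have
$\|Zx'\|\ge c\|x'\|$ for all $q$-sparse $x'$, with $c>0$. We start from
${\mathcal S}=\emptyset$ and enlarge ${\mathcal S}$ in rounds. Each round adds
at most $s$ indices, including a new index of the support of $x$. So there are
at most $s$ rounds, and $\#{\mathcal S}\le s^2$ throughout.

Let $x^*$ be the least squares fit to $Zx$ supported on ${\mathcal S}$. Put
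$x'=x-x^*$ and $y=Zx'$. If $y=0$, then $x=x^*$ and we stop. Otherwise
$\mu=\max_{\nu\notin{\mathcal S}}|x_\nu|$ is positive and
$\#{\mathcal S}\le s(s-1)$. Comparing $x^*$ with the restriction of $x$ to
${\mathcal S}$ gives $\|y\|=O(\mu)$, and hence $\|x'\|=O(\mu)$. With
$\Pi(t)=\prod_{\nu\in{\mathcal S}}(t-\nu)=\sum_k\pi_kt^k$, we obtain
$$z_l:=\sum_k\pi_ky_{l+k}
=\sum_{\nu\notin{\mathcal S}}x_\nu\Pi(\nu)\nu^l+O(\varepsilon\mu),
\qquad 0\le l<2s .$$
Find a nonzero polynomial $h(t)=\sum_{k=0}^sh_kt^k$ with $\sum_kh_kz_{l+k}=0$
for $0\le l<s$, and let $\|h\|$ be the Euclidean norm of its coefficients. Then
$$\sum_{\nu\notin{\mathcal S}}x_\nu\Pi(\nu)h(\nu)\nu^l=O(\varepsilon\mu\|h\|),
\qquad0\le l<s .$$
This Vandermonde system has at most $s$ nonzero terms, and $|\Pi(\nu)|\ge1$ for
$\nu\notin{\mathcal S}$. So $|h(\nu)|\le C'\varepsilon\|h\|$ at an index
$\nu\notin{\mathcal S}$ with $|x_\nu|=\mu$.

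By Lagrange interpolation there is $\delta\in(0,1)$, independent of $h$, such
that at most $s$ integers $\nu\in[1,N]$ satisfy $|h(\nu)|\le\delta\|h\|$. Take
$\varepsilon\le\delta/C'$ and add these integers to ${\mathcal S}$. They are
found by bisection and Sturm's theorem, applied to the real polynomial
$|h(t)|^2-\delta^2\|h\|^2$.
\end{proof}

Write $f=\sum_\sigma f_\sigma+\sum_{\sigma\ne0}f'_\sigma$, where $f_\sigma$ and
$f'_\sigma$ collect the horizontal and the vertical atoms with shear $\sigma$.
Atoms with $\sigma=0$ are of both kinds. We place them in $f_0$ and define
$f'_0=f_0$. The next lemma separates the parts by sampling near zeros of
$\hat\phi$. Sampling at zeros is used in \cite{bsy} to separate translates of a
few known generators.

\begin{lemma}\label{separate}
Suppose that $\xi_2-\sigma\xi_1\ne0$ and $\xi_1-\sigma\xi_2\ne0$ for all
$\sigma\in\Sigma$. There are $2(s+1)(s+2)$ frequencies, independent of $f$, whose
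measurements yield all nonzero values $\widehat{f_\sigma}(\xi)$ and
$\widehat{f'_\sigma}(\xi)$, with their shears, at cost polynomial in $s$ and $J$.
\end{lemma}

\begin{proof}
Put $q=(s+1)(s+2)$ and $\lambda_k(t)=\hat\phi(t+2\pi k)/\hat\phi(t)$, which is
analytic near $0$. Since $m(0)=1$, we have
$\hat\phi(2\pi k)=\hat\phi(2\pi2^lk)$ for all $l\ge0$. The Riemann--Lebesgue
lemma gives $\lambda_k(0)=0$ for integers $k\ne0$. Write
$\lambda_1(t)=\gamma t^p+O(t^{p+1})$ with $\gamma\ne0$ and $p\ge1$. For $l\ge J$,
a cascade atom $v$ is a finite combination of the functions $\phi(2^l\cdot-k)$.
Hence
\begin{equation}\label{shift}
\hat v(y+2\pi2^lk)=\hat v(y)\lambda_k(2^{-l}y)
\end{equation}
whenever $2^{-l}y$ is small.

The functions $h_k(t)=(t+2\pi k)^p\lambda_k(t)$, $1\le k\le q$, are linearly
independent. Indeed, a relation $\sum_k\alpha_kh_k=0$ means that
$(\sum_k\alpha_ke^{-2\pi ikx})\phi^{(p)}=0$ as a distribution. If it were
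nontrivial, $\phi^{(p)}$ would have finite support and $\phi$ would be piecewise
polynomial. So the span of the $h_k$ has a basis
\begin{equation}\label{orders}
t^{d_l}(1+O(t)),\qquad 0\le d_0<d_1<\cdots<d_{q-1}.
\end{equation}

Label the horizontal parts and then the vertical parts by
$\nu=1,\ldots,N$, where $N=2\#\Sigma$, in increasing order of $\sigma$ within
each family. Let $x_\nu$ be the Fourier transform at $\xi$ of the part labelled
$\nu$. As $f_0$ has two labels, $x$ is $(s+1)$-sparse.

Measure $\hat f$ at the points
\begin{equation}\label{far}
\big(\xi_1,\ \xi_2+2\pi(2^a+2^bk+2^c)\big),\qquad1\le k\le q.
\end{equation}
Here $a\ge2J$ is a large integer, $b$ is large depending on $a$, and $c$ is
large depending on $b$. Put $y_\sigma=\xi_2-\sigma\xi_1$. Three applications of
\eqref{shift} show that $f_\sigma$ contributes
$\widehat{f_\sigma}(\xi)\mu_k(y_\sigma)$ to the $k$-th measurement, where
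$$\mu_k(y)=\lambda_1(2^{-a}y)\,\lambda_k(2^{-b}y')\,
\lambda_1\big(2^{-c}(y'+2\pi2^bk)\big),\qquad y'=y+2\pi2^a .$$
For a vertical part with $\sigma\ne0$, the factor $\hat u$ is multiplied by
$\mu_k(\xi_2)$. The argument of $\hat v$ is shifted by
$2\pi\ell(2^{a-J}+2^{b-J}k+2^{c-J})$, where $\ell=-2^J\sigma$ is a nonzero
integer. By \eqref{shift}, this gives two further factors independent of $c$,
and a third that tends to $\lambda_\ell(0)=0$ as $c\to\infty$. The measurements
thus have the form $Z_{a,b,c}\,x$ for an explicit matrix $Z_{a,b,c}$, in which
the column of $f'_0$ is set to zero.

Call a $q\times N$ matrix attainable if it is a limit of matrices $LZ_{a,b,c}$
with $L\in\CC^{q\times q}$. The attainable matrices form a closed set that is
stable under left multiplication. We take three limits.

First multiply by $\gamma^{-1}2^{p(c-b)}$ and let $c\to\infty$. All vertical
columns tend to zero. The horizontal entries tend to
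$\lambda_1(2^{-a}y)h_k(2^{-b}y')$, evaluated at $y=y_\sigma$.

Second, pass to the basis \eqref{orders}, multiply row $l$ by $2^{bd_l}$, and
let $b\to\infty$. The horizontal entries become
$\lambda_1(2^{-a}y)(y+2\pi2^a)^{d_l}$.

Third, the Wronskian of the functions $(1+t)^{d_l}$ at $0$ is the Vandermonde
determinant of the $d_l$, which is nonzero. So their span has a basis
$t^l+O(t^q)$, $0\le l<q$. Use this basis with $t=y/(2\pi2^a)$, rescale the rows,
and let $a\to\infty$. The horizontal entries become $y_\sigma^{p+l}$.

Since $\xi_1\ne0$, the horizontal label $\nu$ is an affine function of
$y_\sigma$. Hence the matrix with entries $y_\sigma^p\nu^l$ in the horizontal
columns and zeros in the vertical columns is attainable. Exchanging the two
coordinates, $q$ more measurements give in the same way the entries
$(\xi_1-\sigma\xi_2)^p\nu^l$ in the vertical columns and zeros in the horizontal
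ones.

Add the two systems. Let $w_\nu\ne0$ denote the weight $y_\sigma^p$ or
$(\xi_1-\sigma\xi_2)^p$ of the label $\nu$. For every $\varepsilon>0$ we have
found $2q$ measurements, and fixed linear combinations of them equal to
$Z(w_\nu x_\nu)_\nu$, where $|Z_{l\nu}-\nu^l|\le\varepsilon$. Each column of $Z$
is computed from $O(q)$ values of $\hat\phi$. Lemma \ref{prony} with sparsity
$s+1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shearlet}]
Let $\Theta$ and $\Theta'$ be univariate sets \eqref{omega} with
$\rho=\max(\beta s,\#W)$ and $T=\rho+1$, built from disjoint sets of primes. Take
$(\omega_1,\omega_2)\in\Theta\times\Theta'$ and $\sigma\in\Sigma$. Each of the
numbers $\omega_2-\sigma\omega_1$ and $\omega_1-\sigma\omega_2$ is a nonzero
algebraic number plus a rational multiple of $\pi$. For such a number $y$,
$e^{-iy}$ is transcendental. So $y\ne0$, no factor $m(2^{-l}y)$ vanishes, and
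$\hat\phi(y)\ne0$.

Apply Lemma \ref{separate} at every $\xi\in2^J(\Theta\times\Theta')$. This uses
$O(s^2(s^2J)^2)$ measurements and gives the Fourier transform of every part on
that set. It remains to recover one part, say $f_\sigma$. We have
$$\widehat{f_\sigma}(2^J\omega)=P_\sigma(\omega_1,\omega_2-\sigma\omega_1)\,
\hat\phi(\omega_1)\hat\phi(\omega_2-\sigma\omega_1),\qquad
P_\sigma(\alpha,\alpha')=\sum_{l\le s}c_lU_l(\alpha)V_l(\alpha'),$$
where $U_l$ and $V_l$ are symbols of cascade atoms.

For fixed $\omega_1\in\Theta$, the function
$P_\sigma(\omega_1,\cdot-\sigma\omega_1)$ is known on $\Theta'$. It is a
combination of $s$ symbols \eqref{atom} with filters over
$\overline{\QQ}(e^{i\sigma\omega_1})$. The algorithm of Theorem \ref{main} works
from the values of the symbol alone, so it recovers this function with $\tau=1$.
Thus $P_\sigma(\omega_1,\cdot)$ is known for each $\omega_1\in\Theta$. For each
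$\alpha'\in\Theta'$, the function $P_\sigma(\cdot,\alpha')$ is now known on
$\Theta$, and the same algorithm recovers it.

By Lemma \ref{generic}(iii), restriction to $\Theta$ is injective on the span of
the $U_l$, and restriction to $\Theta'$ is injective on the span of the $V_l$.
So the matrix $P_\sigma(\Theta,\Theta')$ has the same rank as the kernel
$P_\sigma$. If $P_\sigma(\Theta_0,\Theta_0')$ is an invertible submatrix of
maximal size, it follows that
\begin{equation}\label{skeleton}
P_\sigma(\alpha,\alpha')=P_\sigma(\alpha,\Theta_0')\,
P_\sigma(\Theta_0,\Theta_0')^{-1}P_\sigma(\Theta_0,\alpha').
\end{equation}
All three factors are known. This argument also shows that a part whose values
all vanish is zero. So only the at most $s+1$ labels reported by Lemma
\ref{separate} need to be processed.
\end{proof}

Band-limited systems behave differently. Among the curvelets of \cite{cd} with
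frequencies of size about $2^J$, there are at least $c2^{J/2}$ whose Fourier
transforms have pairwise disjoint supports. A set that distinguishes each of
them from the zero signal must meet every one of these supports. Hence
$\#\Omega\ge c2^{J/2}$ already for $s=1$. The same holds for band-limited
shearlets.

\section{Algorithm and examples}

The procedure in the proof of Theorem \ref{main} is summarized below.

\noindent{\bf Algorithm 1:}
\begin{itemize}
\item[1.] Compute $P$ on $\Theta$ from \eqref{tosymbol}, and set $Q_0=I_r$.
\item[2.] {\bf for} $j=0$ to $J-1$ {\bf do}
\item[] \quad 2a) Solve \eqref{system} for every $t$ for which its matrix is
injective.
\item[] \quad 2b) Take a basis of the span of the solutions as the columns of
$G_{j+1}$.
\item[] \quad 2c) Set $Q_{j+1}=\widetilde Q_jG_{j+1}$, stored in product form.
\item[] {\bf end for}
\item[3.] Compute $g$ from the last solutions, and output \eqref{cores}.
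\end{itemize}

For a case that can be followed by hand, let $z=e^{-i\omega}$ and
$P=c(1+az)(1+bz^2)$, so that $\rho=1$ and $J=2$. The three sampling points are
$z_0$, $-z_0$ and $-iz_0$, with $z_0=e^{-i\sqrt2}$. The first two give the vector
$c(1+bz_0^2)(1,a)$, and hence $a$. Dividing the values at $z_0$ and $-iz_0$ by
the known first factor gives $c(1\pm bz_0^2)$, and hence $b$ and $c$. For
$c\ne0$, this fails only if $(1+bz_0^2)(1+az_0)(1-iaz_0)=0$, which cannot happen
for algebraic $a$ and $b$.

For $M=2$, $N=2^{30}$ and $\rho=4$, Theorem \ref{optimal} gives $432$
measurements, and $431$ determine no signal. For the Haar--Walsh library on
$[0,1]$, which has $(J+1)2^J$ atoms, we have $\beta=1$. Every combination of $s$
of these atoms is reconstructed from at most $s^2(J+1)$ measurements.

\section{Conclusion}

Exact and efficient reconstruction from few Fourier measurements requires only
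low multiscale rank, and for generic signals it is possible at exactly the number
of degrees of freedom. This answers the problem in \cite{ccs} affirmatively for
wavelet packets and framelets with finite masks, and for the shearlets of Section
\ref{shear.section}.

All results concern exact data, and no bound on noise amplification is claimed.
The sampling sets of Sections III and IV are explicit. The exponents $a,b,c$ in
\eqref{far} come from a limiting argument, and we have not bounded them. It
remains open whether $O(\rho^2\log N)$ fixed frequencies allow efficient
reconstruction of all signals of rank $\rho$, with no exceptional set.

\end{document}
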